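\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cl}{\mathcal{S}}
\newcommand{\Pg}{\mathcal{P}}
\newcommand{\SHI}{\ensuremath{\mathcal{SHI}}}
\newcommand{\ELU}{\ensuremath{\mathcal{ELU}}}
\newcommand{\ELUb}{\ensuremath{\mathcal{ELU}_\bot}}
\newcommand{\Bool}{\ensuremath{\textit{DL-Lite}_{\mathit{bool}}^{\mathcal{H},+}}}
\newcommand{\CH}{\textsf{Compile-Horn}}
\newcommand{\ph}{\mathrm{ph}}

\title{Termination of Compile-Horn Is Undecidable\\ One Axiom Beyond DL-Lite$_{\mathit{bool}}$}
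\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The resolution procedure \CH{} rewrites non-Horn ontologies into datalog, and with condensation it is known to terminate on \Bool{} ontologies. We prove that adding one fixed axiom of the form $\exists R.A \sqsubseteq B$ to this language makes termination undecidable. The rewritings returned on terminating inputs then obey no computable size bound, even if the Horn axioms of the ontology already form a rewriting. For \ELUb{} ontologies with one role, termination is undecidable for every order of inferences. Finally, we consider all sound extensions of the procedure that keep their clauses condensed and retain its stopping test. We show that it is undecidable whether any such extension can terminate on a given \ELUb{} ontology, even if a rewriting of polynomial size is known.
\end{abstract}

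\section{Introduction}

Datalog rewriting allows a rule engine to answer queries over a description logic (DL) ontology: the ontology is replaced with a program that yields the same answers on all data. The approach is well understood for Horn DLs. In the presence of disjunction, however, fact entailment is \textsc{coNP}-hard in data complexity already for \ELU{} \citep{KL07}, so one can only hope to rewrite some of the ontologies in such a language.

\citet{CMSH13} proposed a method for doing so in \SHI{}. Its core is the procedure \CH{}, which goes back to the work on knowledge compilation by \citet{SK96} and \citet{dV05}. The procedure saturates a set of clauses by resolution and discards subsumed clauses, but it never resolves two Horn clauses. \citeauthor{CMSH13} proved that, with condensation, it terminates on all \Bool{} ontologies. They also gave examples on which it diverges, and they raised the problem of modifying it so as to guarantee termination.

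Later work identified further favourable cases. \citet{KC13} used the procedure to rewrite two fragments of \ELU{}, and \citet{KNC14b} refined it and obtained rewritings of exponential size for a class of \SHI{} ontologies. Meanwhile, the underlying semantic questions turned out to be decidable: datalog rewritability of instance queries is \textsc{NExpTime}-complete for \SHI{} \citep{BCLW14}, and monadic datalog rewritability is decidable for $\mathcal{ALCI}$ \citep{FKL19}. One might therefore expect an exact criterion for the termination of \CH{}, or at least a bound on the size of its output. To our knowledge, the only negative results on these questions are individual examples of divergence. Termination of the chase can be undecidable within a class of existential rules with decidable query entailment \citep{LM26}, but that result concerns a different algorithm and a different formalism.

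We show that there is neither a decidable criterion nor a computable bound. Our contributions are as follows.

In Section~\ref{sec:tape}, we introduce a simple kind of word rewriting system for which it is undecidable whether the derivable words have bounded length. All of our reductions start from this problem.

In Section~\ref{sec:order}, we show that termination is undecidable for \ELUb{} ontologies with one role and one non-Horn axiom, in whichever order inferences are performed. In Section~\ref{sec:one}, we show that the termination theorem for \Bool{} is tight: one fixed additional axiom $\exists R.A \sqsubseteq B$ makes termination of \CH{} undecidable on normalised ontologies. Furthermore, no computable function bounds the size of the rewritings that it returns, although the Horn axioms of each of these ontologies already form a rewriting.

In Section~\ref{sec:completions}, we turn to modifications of the procedure. We allow arbitrary entailed clauses to be added at any time, and we retain only condensation and the test by which \CH{} recognises that it has finished. We prove that it is undecidable whether a given \ELUb{} ontology can be extended so as to pass this test. When it can, the smallest rewriting obtainable in this way has no computable size bound. This result does not depend on any particular search strategy or set of sound inference rules, but it does not cover procedures with a different stopping test.

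Complete proofs are given in Appendices~\ref{app:tape}--\ref{app:completions}. They rely on no earlier result other than the undecidability of the domino problem.

\section{Preliminaries}

\subsubsection*{Clauses and Resolution}

A \emph{clause} is a finite set of literals without function symbols or equality, written as a disjunction. We identify clauses that differ only in the names of variables. A clause is \emph{Horn} if it has at most one positive literal. \emph{Resolvents} are obtained by binary resolution, and \emph{factors} by unifying two positive literals.

Clause $C$ \emph{subsumes} $D$ if $C\sigma \subseteq D$ for some substitution $\sigma$, and it \emph{$\theta$-subsumes} $D$ if also $|C| \leq |D|$. We say that $D$ \emph{contains} $C$ if $C \subseteq D$ after an injective renaming of variables; then $C$ $\theta$-subsumes $D$. A clause is \emph{condensed} if it subsumes none of its proper subsets. Thus, a condensed clause that both contains and subsumes $C$ is equal to $C$. The \emph{condensation} of $C$ is a smallest subset of $C$ that is subsumed by $C$; it is condensed and equivalent to $C$.

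\subsubsection*{Ontologies and Rewritings}

We use standard DL syntax and semantics. An \ELUb{}-TBox is a finite set of inclusions between concepts built from atomic concepts, $\top$, and $\bot$ using $\sqcap$, $\sqcup$, and $\exists R.C$ with $R$ an atomic role. A \Bool{}-TBox may contain role inclusions, transitivity axioms, and inclusions between Boolean combinations of atomic concepts and concepts $\exists R.\top$, where roles may be inverse. A TBox without $\forall$ is \emph{normalised} in the sense of \citet{CMSH13} whenever $\exists$ occurs only in axioms $\exists R.C \sqsubseteq A$ with $A$ atomic and $C$ atomic or $\top$.

The method of \citeauthor{CMSH13} first eliminates transitivity axioms and existential restrictions on right-hand sides. Our TBoxes have neither, and each of their axioms corresponds to a single clause; for instance, $A \sqcap \exists R.B \sqsubseteq \bot$ corresponds to $\neg A(x) \vee \neg R(x,y) \vee \neg B(y)$. As in their examples, we identify such a TBox with its set of clauses.

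An \emph{ABox} is a finite set of facts. A finite set $\Pg$ of datalog rules, possibly with empty heads, is a \emph{rewriting} of $\T$ if $\Pg \cup \A$ and $\T \cup \A$ entail the same facts for each ABox $\A$. It is \emph{strong} if $\T \models \Pg$.

\subsubsection*{The Procedure and Its Variants}

Let $\Cl$ be a set of clauses. A \emph{conclusion} of $\Cl$ is a factor of a non-Horn clause of $\Cl$, or a resolvent of two clauses of $\Cl$ that are not both Horn. It is a \emph{relevant consequence} if it is neither a tautology nor $\theta$-subsumed by a clause of $\Cl$. We call $\Cl$ \emph{saturated} if it has no relevant consequence.

\CH{} removes the tautologies from its input and then works in \emph{rounds}. Each round first computes all relevant consequences of the current set; for each of them, it then deletes the clauses that this consequence $\theta$-subsumes and adds the consequence. Once the set is saturated, the procedure returns its Horn clauses. \emph{With condensation}, each consequence is first replaced with its condensation.

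A \emph{run} proceeds in the same way, but it picks one relevant consequence at a time, in an arbitrary order. Following \citet{KNC14a}, the \emph{disjunctive} predicates of the input form the least set that includes the head predicates of each non-Horn clause, and of each clause with a disjunctive predicate in its body. A run is \emph{restricted} if resolution is applied only to atoms with disjunctive predicates; a refinement of this kind is due to \citet{KNC14b}.

\section{Tape Systems}\label{sec:tape}

In our constructions, a clause spells out a word. A resolution step can change one letter or extend the word, but it cannot inspect the neighbouring letters. Subsumption, in turn, can rule out certain pairs of neighbours. The following definition isolates these abilities.

\begin{definition}
A \emph{tape system} $\W$ consists of a finite alphabet $\Sigma$, a letter $r \in \Sigma$, binary relations $\to$ and $H$ on $\Sigma$, and a \emph{phase} function $\ph : \Sigma \to \mathbb{Z}_3$, such that $a \to b$ implies $\ph(b) = \ph(a)+1$, and $(a,c) \in H$ implies $\ph(a) \neq \ph(c)$.

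A word over $\Sigma$ is \emph{admissible} if each pair of consecutive letters is in $H$. A \emph{move} replaces one occurrence of a letter $a$ with a letter $b$ such that $a \to b$, and an \emph{append} adds $r$ at the right end. A \emph{step} $w \Rightarrow w'$ is a move or an append between admissible words. A word is \emph{reachable} if it can be obtained from the empty word $\varepsilon$ by steps. Let $\ell(\W)$ be the supremum of the lengths of reachable words; then, $\W$ is \emph{bounded} if $\ell(\W)$ is finite.
\end{definition}

\begin{example}\label{ex:tape}
Let $r$, $a$, and $b$ have phases $0$, $1$, and $2$, let $r \to a \to b$, and let $H = \{(a,r), (b,r), (b,a)\}$. The reachable words are $\varepsilon$, $r$, $a$, $b$, $ar$, $br$, $ba$, and $bar$, so $\ell(\W) = 3$.
\end{example}

\begin{lemma}\label{lem:tape}
Boundedness of tape systems is undecidable. Furthermore, no total computable function $f$ satisfies $\ell(\W) \leq f(\W)$ for all bounded $\W$.
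\end{lemma}

Tape systems are a directed and growing variant of the $H$-words of \citet{W14}, who showed that changing one letter at a time under adjacency constraints suffices to simulate a Turing machine. Our words have no end markers, so we reduce instead from the domino problem, which needs no origin \citep{B66}. Each position of the word runs through one column of a tiling. The phases keep each position slightly ahead of its right neighbour; this use of clocks modulo three is familiar from asynchronous cellular automata \citep{N74}.

\section{The Limits of Termination Criteria}

Throughout the rest of the paper, $\W$ is an arbitrary tape system, and $a$, $b$, and $c$ range over its alphabet unless stated otherwise.

\subsection{Arbitrary Orders of Inferences}\label{sec:order}

We represent a word $w = a_1 \ldots a_n$ using a role $R$, a concept $N_a$ for each letter $a$, and a concept $E$ that marks the end:
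\[
\beta(w) \;=\; \bigvee_{i=1}^{n} \big[\neg R(x_{i-1},x_i) \vee \neg N_{a_i}(x_i)\big] \;\vee\; \neg E(x_n).
\]
Let $\T_1$ be the following \ELUb{}-TBox, which has one role and one non-Horn axiom.
\begin{align}
& E \sqsubseteq G \sqcup G' \label{a:seed}\\
& \exists R.(N_r \sqcap E) \sqsubseteq E \label{a:append}\\
& N_b \sqsubseteq N_a && \text{for } a \to b \label{a:move}\\
& N_a \sqcap \exists R.N_c \sqsubseteq \bot && \text{for } (a,c) \notin H \label{a:block}\\
& G \sqcap O \sqsubseteq E \qquad G \sqcap O \sqsubseteq N_a \qquad O \sqsubseteq \bot && \text{for each } a \label{a:dummy}
\end{align}
Let $D(w) = G(x_0) \vee G'(x_0) \vee \beta(w)$, so axiom \eqref{a:seed} is $D(\varepsilon)$. Resolving $D(w)$ with \eqref{a:append} performs an append, and resolving it with \eqref{a:move} performs a move. Axioms \eqref{a:block} subsume the result precisely if the new word is not admissible. Axioms \eqref{a:dummy} only serve to make $E$ and all $N_a$ disjunctive.

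\begin{example}
For the system from Example~\ref{ex:tape}, clause $D(rr)$ is discarded, whereas $D(ar)$ is derived from $D(a)$ and kept. Yet $D(ar)$ is also a resolvent of the discarded clause $D(rr)$. With unrestricted resolution, it would be subsumed by a resolvent of \eqref{a:move} and \eqref{a:block}. These two axioms are Horn, however, so that resolvent is never computed. Thus, subsumption controls the order in which the letters may change.
\end{example}

\begin{theorem}\label{th:order}
The Horn axioms of $\T_1$ form a strong rewriting of $\T_1$. If $\W$ is bounded, then \CH{} and all runs, restricted or not, terminate on $\T_1$; otherwise, none of them does. This holds with and without condensation.
\end{theorem}

By Lemma~\ref{lem:tape}, termination on \ELUb{}-TBoxes is thus undecidable for each strategy of selecting inferences.

\subsection{One Axiom Beyond \Bool{}}\label{sec:one}

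TBox $\T_1$ is not normalised, it uses many qualified existential restrictions, and it never causes a new Horn clause to be derived. We next remove all three limitations for \CH{} itself.

The main obstacle is that axioms such as \eqref{a:block} are no longer available, and they cannot be derived either, since each conclusion has a positive literal. We therefore let the procedure derive a separate blocking clause for each reachable word $w$ and each letter $c$ that must not follow $w$. Letters now become atomic roles, and $w = a_1 \ldots a_n$ is represented by the Horn clause
\[
\pi(w) \;=\; \neg S(x_0) \vee Z(x_0) \vee \bigvee_{i=1}^{n} \big[\neg K(x_{i-1}) \vee \neg a_i(x_i,x_{i-1})\big].
\]
Let $\T_2$ be the following TBox, where \eqref{b:start}--\eqref{b:freeze} are included for each letter $c$.
\begin{align}
& S \sqsubseteq Z \sqcup A_0 \label{b:seed}\\
& A_0 \sqcap K \sqsubseteq A_1 \qquad A_1 \sqsubseteq A_2 \qquad A_2 \sqsubseteq A_3 \label{b:delay}\\
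& \exists r.A_3 \sqsubseteq A_0 \label{b:append}\\
& b \sqsubseteq a && \text{for } a \to b \label{b:move}\\
& A_0 \sqcap P_c \sqsubseteq Q_c \label{b:start}\\
& \exists c^-.\top \sqsubseteq P_c \label{b:edge}\\
& Q_c \sqcap K \sqsubseteq \bot \label{b:export}\\
& S \sqsubseteq Q_c \qquad \exists a.\top \sqsubseteq Q_c \;\text{ for } (a,c) \in H \label{b:test}\\
& \exists b^-.\top \sqsubseteq Q_c && \text{for } b \neq c \label{b:freeze}
\end{align}
This TBox is normalised. Without \eqref{b:seed} it is Horn, and without \eqref{b:append} it is a \Bool{}-TBox, to which the termination result of \citet[Theorem~21]{CMSH13} applies. Neither of these two axioms depends on $\W$.

\begin{theorem}\label{th:one}
The Horn axioms of $\T_2$ form a strong rewriting of $\T_2$. With or without condensation, \CH{} terminates on $\T_2$ if and only if $\W$ is bounded, in which case its output includes a rule with more than $\ell(\W)$ variables.
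\end{theorem}

The proof determines the set of clauses after each round. First, a reachable word $w$ appears as the non-Horn clause $\pi(w) \vee A_0(x_n)$. Second, axioms \eqref{b:start}--\eqref{b:export} turn this clause into the Horn clause $\pi(wc)$ in three rounds, and axioms \eqref{b:test} and \eqref{b:freeze} ensure that this succeeds only for inadmissible words $wc$. Third, an append takes four rounds because of \eqref{b:delay} and \eqref{b:append}. Hence, each blocking clause is available by the time it is needed. Together with Lemma~\ref{lem:tape}, this gives the following result.

\begin{corollary}
Consider the normalised TBoxes that consist of a \Bool{}-TBox and axiom \eqref{b:append}. With or without condensation, termination of \CH{} on these TBoxes is undecidable, and no computable function of the size of the input bounds the size of the output on terminating inputs. Both claims hold even for TBoxes whose Horn axioms form a strong rewriting.
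\end{corollary}

\section{Limits to Sound Extensions}\label{sec:completions}

TBox $\T_2$ entails $S \sqcap K \sqsubseteq \bot$, and adding this axiom makes it saturated. One might thus hope to escape undecidability by preprocessing the input, by resolving Horn clauses occasionally, or by using further inference rules. The next definition describes the final state of any such modification that still stops only on saturated sets.

\begin{definition}
A \emph{completion} of a set of clauses $\Cl$ is a finite saturated set $\F$ of condensed clauses such that
\begin{enumerate}
\item each non-tautological clause of $\Cl$ is subsumed by a clause of $\F$, and
\item $\Cl$ entails each clause of $\F$ that uses only predicates of $\Cl$.
\end{enumerate}
A \emph{sound extension} of \CH{} is a procedure that, whenever it terminates, returns the Horn clauses of a completion of its input.
\end{definition}

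A completion may thus use auxiliary predicates, and its clauses need not be derivable by any particular rules.

To obtain a lower bound for all completions, we must force long clauses into every one of them. Let $\sharp \notin \Sigma$ be a padding letter, and let $\T_3$ be the following \ELUb{}-TBox with one role.
\begin{align}
& E \sqsubseteq G \label{c:seed}\\
& \exists R.(N_a \sqcap G) \sqsubseteq G && \text{for } a \in \Sigma \cup \{\sharp\} \label{c:rec}\\
& N_b \sqsubseteq N_a \sqcup X_a && \text{for } a \to b \label{c:move}\\
& \exists R.(N_r \sqcap E) \sqsubseteq E \sqcup Y \label{c:append}\\
& N_a \sqcap \exists R.N_c \sqsubseteq \bot && \text{for } (a,c) \in \Sigma^2 \setminus H \label{c:block}\\
& N_c \sqsubseteq X_a && \text{for } a \to b \to c \label{c:twomoves}\\
& \exists R.\exists R.\top \sqsubseteq Y \label{c:twoappends}
\end{align}
We call the predicates $X_a$ and $Y$ \emph{guards}. For a word $v$ over $\Sigma \cup \{\sharp\}$, let $C(v) = G(x_0) \vee \beta(v)$. Each such Horn clause follows from \eqref{c:seed} and \eqref{c:rec}, and axiom \eqref{c:seed} is $C(\varepsilon)$.

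\begin{theorem}\label{th:completions}
TBox $\T_3$ has the following properties.
\begin{enumerate}
\item It has a strong rewriting that is computable in polynomial time.
\item If $\W$ is bounded, then $\T_3$ has a completion, even one without auxiliary predicates.
\item For each completion $\F$ of $\T_3$ and each reachable word $w$, some $m \geq 0$ exists such that $C(\sharp^m w) \in \F$.
\end{enumerate}
\end{theorem}

The idea behind Property~3 is as follows. Moves and appends are now performed by non-Horn axioms, so they must be applied to the Horn clause $C(\sharp^m w)$. For a step $w \Rightarrow w'$, the resolvent consists of $C(\sharp^m w')$ and one guard literal. A completion must subsume this resolvent, and soundness does not allow it to omit any part of $C(\sharp^m w')$. If the subsuming clause is Horn, then the step has been simulated. Otherwise, that clause must in turn be resolved with \eqref{c:rec}, which adds another $\sharp$. A finite set can thus postpone the step only finitely often. For Property~2, axioms \eqref{c:twomoves} and \eqref{c:twoappends} prevent the non-Horn axioms from building long clauses among themselves.

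By Properties 2 and 3, $\T_3$ has a completion if and only if $\W$ is bounded, and each completion then has a Horn clause with more than $\ell(\W)$ variables. We can therefore apply Lemma~\ref{lem:tape} once more.

\begin{corollary}\label{cor:completions}
It is undecidable whether an \ELUb{}-TBox with one role has a completion, even if a strong rewriting of polynomial size is given. Moreover, each sound extension of \CH{} satisfies one of the following:
\begin{enumerate}
\item it diverges on some such TBox that has a completion; or
\item its termination on such TBoxes is undecidable, and the size of its output has no computable bound.
\end{enumerate}
\end{corollary}

\section{Outlook}

Our results suggest that attempts to guarantee termination should reconsider the stopping test. Natural candidates are to discard clauses that are entailed by the current Horn clauses, or to split long clauses using fresh predicates and regard them as redundant afterwards; our lower bounds apply to neither. Two further questions remain open. First, all of our TBoxes use $\bot$, and we do not know whether termination is decidable for \ELU{} itself. Second, Corollary~\ref{cor:completions} leaves room for a sound extension that misses some completions, but that has decidable termination and terminates whenever \CH{} does.

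\appendix

\section{Proof of Lemma~\ref{lem:tape}}\label{app:tape}

A \emph{domino system} is a finite set of tiles with binary relations $\mathit{Hor}$ and $\mathit{Ver}$. A \emph{tiling} of a subset of $\mathbb{Z}^2$ assigns a tile $\tau(i,t)$ to each of its points such that $(\tau(i,t),\tau(i+1,t)) \in \mathit{Hor}$ and $(\tau(i,t),\tau(i,t+1)) \in \mathit{Ver}$ wherever both tiles are defined. It is undecidable whether a given domino system tiles $\mathbb{Z}^2$ \citep{B66}. By K\"onig's lemma, it does so if and only if it tiles arbitrarily large squares.

Given a domino system, let $\Sigma$ consist of a letter $r$ of phase $0$ and a letter $(k,p,q)$ of phase $k$ for each $k \in \mathbb{Z}_3$ and $(p,q) \in \mathit{Ver}$. The moves are
\[
r \to (1,p,q) \qquad\text{and}\qquad (k,p,q) \to (k+1,q,q')
\]
for all letters of these forms. Relation $H$ consists of
\begin{itemize}
\item all pairs $((k,p,q),\,r)$ with $k \neq 0$, and
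\item all pairs $((k,p,q),\,(k',p',q'))$ such that either $k-k' = 2$, or $k-k' = 1$ and $(p,q') \in \mathit{Hor}$.
\end{itemize}
This defines a tape system $\W$. We show that the plane can be tiled if and only if $\W$ is unbounded.

\medskip\noindent($\Rightarrow$)
Let $\tau$ tile the plane. We say that position $i$ of a word has clock $0$ if its letter is $r$, and clock $t \geq 1$ if its letter is $(t \bmod 3, \tau(i,t-1), \tau(i,t))$. Increasing a clock by one is a move. Moreover, a word is admissible if the clock of each position exceeds that of its right neighbour by $1$ or $2$. Starting from clocks $(n-1,\ldots,1,0)$, we can therefore increase all clocks from left to right and then append $r$, which yields clocks $(n,\ldots,1,0)$. Hence, words of every length are reachable.

\medskip\noindent($\Leftarrow$)
Consider a sequence of steps from $\varepsilon$ to a word of length $n$. We equip each position $i$ with an integer clock $t_i$, which starts at a value $s_i$ and increases by one with each move at $i$. Let $s_1 = 0$. When position $i+1$ is appended, let $s_{i+1}$ be the largest multiple of $3$ not exceeding the current value of $t_i$. Each clock is then congruent to the phase of its letter, and $s_1 \leq \ldots \leq s_n$. By admissibility, $t_i - t_{i+1}$ is never a multiple of $3$. This difference is thus initially $1$ or $2$, and since it changes by at most one in each step, it always remains $1$ or $2$.

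For each value $t > s_i$ taken by clock $i$, let $\tau(i,t)$ be the last component of the letter at position $i$ when its clock is $t$. If the clock also reaches $t+1$, then the letter at that time is
\begin{equation}\label{eq:letter}
((t+1) \bmod 3,\; \tau(i,t),\; \tau(i,t+1)),
\end{equation}
so $(\tau(i,t),\tau(i,t+1)) \in \mathit{Ver}$. Next, consider the move by which clock $i+1$ reaches a value $t > s_{i+1}$. This move decreases $t_i - t_{i+1}$, so afterwards $t_i = t+1$. Since $t > s_i$, the letter at position $i$ is \eqref{eq:letter}, and admissibility gives $(\tau(i,t),\tau(i+1,t)) \in \mathit{Hor}$.

Let $e$ be the final value of $t_n$, and let $m = \lfloor n/2 \rfloor$. Each $s_i$ is at most $e$, and the final value of $t_i$ is at least $e+n-i$. Thus, $\tau$ tiles the square $\{1,\ldots,m\} \times \{e+1,\ldots,e+m\}$. If $\W$ is unbounded, we obtain arbitrarily large squares, as required.

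\medskip
Finally, assume that a function $f$ as in the lemma exists. Then, $\W$ is bounded if and only if no word of length $f(\W)+1$ is reachable. Steps never shorten a word, so this can be checked by a finite search, which contradicts the first claim. \qed

\section{Proof of Theorem~\ref{th:order}}\label{app:order}

In this and the following appendices, we verify rewritings as follows. Let $\Pg$ be a set of datalog rules entailed by $\T$. If $\Pg \cup \A$ is unsatisfiable, then so is $\T \cup \A$. Otherwise, let $J$ be the least Herbrand model of $\Pg \cup \A$. It then suffices to show that each fact outside $J$ is false in some model of $\T \cup \A$.

Let $\Pg$ consist of the Horn axioms of $\T_1$. Concept $O$ is empty in $J$. Hence, we obtain a model of $\T_1 \cup \A$ by adding $G(o)$ for each $E(o) \in J$, and another one by adding $G'(o)$ instead. The intersection of these two models is $J$, so $\Pg$ is a strong rewriting.

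A substitution that maps $D(w)$ into $D(w')$ must fix $x_0$ because of $G(x_0)$, and so it fixes each $x_i$ because of the role literals. The literals with $E$ and $N_a$ then force $w = w'$. Thus, the clauses $D(w)$ are condensed and do not subsume each other. They subsume no Horn axiom, since no such axiom mentions $G'$. Each Horn axiom other than \eqref{a:block} has a literal with $O$ or a positive literal with $E$ or some $N_a$, so it does not subsume $D(w)$. Finally, an axiom \eqref{a:block} subsumes $D(w)$ if and only if $w$ is not admissible, and in that case $D(w)$ contains such an axiom.

The clauses $D(w)$ have no factors and cannot be resolved with each other or with \eqref{a:block}. Their resolvents with \eqref{a:dummy} contain the axiom $\neg O(x)$. The resolvents of $D(w)$ with \eqref{a:append} and \eqref{a:move} are exactly the clauses $D(w')$ where $w'$ is obtained from $w$ by an append or a move, and these inferences are on disjunctive predicates.

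By induction, \CH{} and each run therefore add only clauses $D(w)$ with $w$ reachable, add each of them at most once, and never delete a clause. Furthermore, a relevant consequence exists as long as the clause of some reachable word is missing. Termination is thus equivalent to boundedness. \qed

\section{Proof of Theorem~\ref{th:one}}\label{app:one}

We first note that \citet{CMSH13} preprocess a TBox by ordered resolution, with negative role literals selected. This performs no inference on $\T_2$ if $S > A_0 > A_1 > A_2 > A_3$ are the largest predicates, since all selected literals, and the maximal literals of all role-free clauses, are then negative.

To see that the Horn axioms form a strong rewriting, let $J$ be as in Appendix~\ref{app:order}. Adding $Z(o)$ for each $S(o) \in J$ gives a model of $\T_2 \cup \A$. For each such $o$, we have $Q_c(o) \in J$ for all $c$ by \eqref{b:test}, and so $K(o) \notin J$ by \eqref{b:export}. Hence, adding $A_0(o)$ instead of $Z(o)$ also gives a model. The intersection of the two models is $J$.

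We next describe the clauses that the procedure derives. Let a move cost $1$ and an append cost $4$. For $w$ reachable, let $d(w)$ be the least cost of a sequence of steps from $\varepsilon$ to $w$. The \emph{expected clauses} and their \emph{dates} are listed below, where $w$ is reachable, $n = |w|$, $1 \leq k \leq 3$, and $c$ is a letter such that $wc$ is not admissible (which implies $n \geq 1$).
\[
\begin{array}{l@{\;=\;}l@{\qquad}l}
M_0(w) & \pi(w) \vee A_0(x_n) & d(w)\\
M_k(w) & \pi(w) \vee \neg K(x_n) \vee A_k(x_n) & d(w)+k\\
U_1(w,c) & \pi(w) \vee \neg P_c(x_n) \vee Q_c(x_n) & d(w)+1\\
U_2(w,c) & \pi(w) \vee \neg c(x_{n+1},x_n) \vee Q_c(x_n) & d(w)+2\\
V_1(w,c) & \pi(w) \vee \neg P_c(x_n) \vee \neg K(x_n) & d(w)+2\\
V_2(w,c) & \pi(wc) & d(w)+3
\end{array}
\]
The only expected clause of date $0$ is $M_0(\varepsilon)$, which is axiom \eqref{b:seed}. Let $\Cl_j$ consist of the Horn axioms of $\T_2$ and all expected clauses of date at most $j$; thus, $\Cl_0 = \T_2$.

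\begin{lemma}\label{lem:rigid}
Each expected clause is condensed, is not a tautology, subsumes no Horn axiom, and is subsumed by no Horn axiom and no other expected clause.
\end{lemma}

\begin{proof}
In expected clauses, only $Z$, the $A_k$, and the $Q_c$ occur positively, and only $S$, $K$, the $P_c$, and roles occur negatively; so none of these clauses is a tautology. The role literals of an expected clause form a directed path ending in $x_0$. A substitution that maps one expected clause into another fixes $x_0$ because of $Z(x_0)$, and so it fixes all variables. Hence, expected clauses are condensed, and subsumption between them is set inclusion.

An expected clause that includes $M_k(w)$, $0 \leq k \leq 3$, has the literal $A_k(x_n)$ and so equals $M_k(w)$. Similarly, the two literals displayed after $\pi(w)$, together with $\pi(w)$, determine each of $U_1(w,c)$, $U_2(w,c)$, and $V_1(w,c)$. Finally, each proper prefix of the word spelled by the role literals of an expected clause is admissible. Hence, only $U_2(w,c)$ and $V_2(w,c)$ include the role literals of $V_2(w,c)$, and the former lacks $\neg K(x_n)$.

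No Horn axiom mentions $Z$, so none is subsumed by an expected clause. Conversely, by the polarities noted above, only \eqref{b:test} and \eqref{b:freeze} could subsume an expected clause, and this clause would have to be $U_1(w,c)$ or $U_2(w,c)$. For \eqref{b:test}, this requires $n = 0$ or $(a_n,c) \in H$, but $wc$ is not admissible. For \eqref{b:freeze}, it requires a literal $\neg b(x_{n+1},x_n)$ with $b \neq c$, which is absent.
\end{proof}

\begin{lemma}\label{lem:rounds}
The relevant consequences of $\Cl_j$ are exactly the expected clauses of date $j+1$. Each of them is a resolvent of an expected clause of date $j$ and a Horn axiom.
\end{lemma}

\begin{proof}
Expected clauses have no factors, and by their polarities they cannot be resolved with each other. Each conclusion of $\Cl_j$ is thus a resolvent of a Horn axiom and a premise of the form $M_k(w)$, $U_1(w,c)$, or $U_2(w,c)$ that has date at most $j$. We show that the resolvent is expected and has date at most $j+1$, or that it contains a clause of $\Cl_j$. We first list the inferences that do not change $w$.
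\begin{itemize}
\item For $k < 3$, resolving $M_k(w)$ with \eqref{b:delay} gives $M_{k+1}(w)$.
\item Resolving $M_0(w)$ with \eqref{b:start} gives $U_1(w,c)$ if $wc$ is not admissible. Otherwise, the resolvent contains an axiom \eqref{b:test}.
\item Resolving $U_1(w,c)$ with \eqref{b:edge} gives $U_2(w,c)$.
\item Resolving $U_i(w,c)$ with \eqref{b:export} gives $V_i(w,c)$, for $i \in \{1,2\}$.
\item Resolving $U_2(w,c)$ with \eqref{b:move} on $\neg c(x_{n+1},x_n)$ replaces $c$ with a different letter, so the resolvent contains an axiom \eqref{b:freeze}.
\end{itemize}
Each expected clause obtained in this way has the date of its premise plus one.

Two kinds of inference remain. Resolving with \eqref{b:move} on a literal of $\pi(w)$ performs a move and gives a clause of the same form for a word $w'$. Resolving $M_3(w)$ with \eqref{b:append} performs an append and gives a clause of the form $M_0$ for $w' = wr$. Let $\kappa \in \{1,4\}$ be the cost of the operation.

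Assume that $w'$ is admissible. Then, $w'$ is reachable and $d(w') \leq d(w)+\kappa$. If the premise is $U_i(w,c)$ and $w'c$ is admissible, the resolvent contains an axiom \eqref{b:test}. In all other cases, it is expected and has date at most $j+1$.

Assume that $w'$ is not admissible. Let $u$ be its longest admissible prefix, and let $b$ be the letter that follows $u$ in $w'$. Take a cheapest sequence of steps from $\varepsilon$ to $w$, extend it with $w'$, and truncate each word in it to its first $|u|$ letters. All truncated words are admissible, and the last one is $u$. Consecutive truncated words are either equal or related by the original operation, and they are equal for the append that created position $|u|+1$. Hence, $u$ is reachable and $d(u) \leq d(w)+\kappa-4$. The date of $V_2(u,b)$ therefore satisfies
\[
d(u)+3 \;\leq\; d(w)+\kappa-1 \;\leq\; j,
\]
since the premise has date at least $d(w)$ for a move, and date $d(w)+3$ for an append. Thus, $V_2(u,b) = \pi(ub)$ is in $\Cl_j$, and it is contained in the resolvent.

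For the converse, consider an expected clause of date $j+1$. If it is not of the form $M_0(w)$, the above list derives it from a clause of date $j$. For $M_0(w)$, let $v \Rightarrow w$ be the last step of a cheapest sequence for $w$. Then, $M_0(w)$ is derived from $M_0(v)$ if this step is a move, and from $M_3(v)$ if it is an append; in both cases, the premise has date $j$. By Lemma~\ref{lem:rigid}, the conclusion is relevant.
\end{proof}

By Lemma~\ref{lem:rigid}, expected clauses are unaffected by condensation, and adding them deletes nothing. By Lemma~\ref{lem:rounds}, the set of clauses after round $j$ is therefore $\Cl_j$, and the dates of the expected clauses form an initial segment of $\mathbb{N}$. If $\W$ is unbounded, then $d(w) \geq 4|w|$ shows that all dates occur, so the procedure diverges. Otherwise, there are finitely many expected clauses, and the procedure stops after deriving all of them. In that case, let $w$ be a longest reachable word. Then, $wr$ is not admissible, so the output includes $V_2(w,r)$, which has $\ell(\W)+2$ variables. \qed

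\section{Proof of Theorem~\ref{th:completions}}\label{app:completions}

Once the truth values of all guard atoms are fixed, each instance of \eqref{c:seed}--\eqref{c:append} is either satisfied by a guard or amounts to a Horn implication between the other atoms. To \emph{close} a set of non-guard atoms means to form its least superset that satisfies these implications. The result is a model of $\T_3$ provided that it satisfies \eqref{c:block}--\eqref{c:twoappends}.

\subsection*{Property 1}

Let $\Pg$ consist of the Horn axioms of $\T_3$ and all resolvents of \eqref{c:move} with \eqref{c:block}. These resolvents are Horn, and $\Pg$ is computable in polynomial time. Let $J$ be as in Appendix~\ref{app:order}, and let $\alpha \notin J$ be a fact. We make all guard atoms other than $\alpha$ true, make $\alpha$ false if it is a guard atom, and close the non-guard atoms of $J$.
\begin{itemize}
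\item If $\alpha$ is not a guard atom, then closing adds nothing, and \eqref{c:block}--\eqref{c:twoappends} hold.
\item If $\alpha = Y(o)$, then only atoms with $E$ and $G$ are added. Thus, \eqref{c:block} and \eqref{c:twomoves} hold, and \eqref{c:twoappends} holds because $\alpha \notin J$.
\item If $\alpha = X_a(o)$, then only atoms with $G$ and possibly $N_a(o)$ are added; the latter requires $N_b(o) \in J$ for some $b$ with $a \to b$. Axiom \eqref{c:twoappends} holds trivially. Axioms \eqref{c:twomoves} hold because $\alpha \notin J$ and, by the phases, two moves cannot lead from $a$ to $a$. A violation of \eqref{c:block} must use the new atom $N_a(o)$. If it uses this atom once, then a resolvent of \eqref{c:move} with \eqref{c:block} yields $\alpha \in J$. If it uses the atom twice, then $R(o,o) \in J$; but $(b,b) \notin H$, so $J$ itself violates \eqref{c:block}. Both are impossible.
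\end{itemize}
In each case, we obtain a model of $\T_3 \cup \A$ in which $\alpha$ is false.

\subsection*{Property 2}

Call a clause \emph{passive} if it is entailed by $\T_3$, has at most three variables and no constants, and consists only of positive guard literals and negative literals with $R$ or some $N_a$. Axioms \eqref{c:block}--\eqref{c:twoappends} are passive. Furthermore, for each $b$ with $r \to b$, let $\delta_b$ be the following resolvent of \eqref{c:append} and \eqref{c:move}:
\[
\delta_b \;=\; \neg R(x,y) \vee \neg N_b(y) \vee X_r(y) \vee \neg E(y) \vee E(x) \vee Y(x).
\]
Let $\F$ consist of $\T_3$, all clauses $\delta_b$, all condensed passive clauses, and $C(w)$ for each reachable word $w$. All of these clauses are condensed and entailed by $\T_3$, and $\F$ is finite since $\W$ is bounded. It remains to show that $\F$ is saturated. Call a clause \emph{covered} if it contains a clause of $\F$. We use two observations.
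\begin{enumerate}
\item[(a)] Each passive clause is covered, since it contains its condensation.
\item[(b)] If $w'$ is obtained from a reachable word by a move or an append, then $C(w')$ is covered. Indeed, either $w'$ is reachable, or $C(w')$ contains an axiom \eqref{c:block}.
\end{enumerate}

Only the passive clauses of $\F$ can have factors, and these factors are passive. We next consider resolvents. In $\F$, guards never occur negatively, $R$ never occurs positively, and $G$ occurs only in Horn clauses. Hence, we only need to consider resolution on some $N_a$ or on $E$.

For resolution on $N_a$, the positive premise is the axiom \eqref{c:move} for some move $a \to b$. The other premise is one of the following.
\begin{itemize}
\item A passive clause. The resolvent is then passive.
\item Axiom \eqref{c:rec} for $a$. The resolvent contains axiom \eqref{c:rec} for $b$.
\item Axiom \eqref{c:move} for a move $a' \to a$. The resolvent contains $\neg N_b(x) \vee X_{a'}(x)$, which is an axiom \eqref{c:twomoves}.
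\item Axiom \eqref{c:append}, where $a = r$. The resolvent is $\delta_b$.
\item Clause $\delta_a$, where $r \to a$. The resolvent contains $\neg N_b(y) \vee X_r(y)$, which is an axiom \eqref{c:twomoves}.
\item A clause $C(w)$. The resolvent is covered by (b).
\end{itemize}

For resolution on $E$, the positive premise is \eqref{c:append} or some $\delta_b$. If the other premise is also of one of these forms, then the resolvent contains \eqref{c:twoappends}. Otherwise, the other premise is $C(w)$ for a reachable word $w$ of some length $n$; this includes axiom \eqref{c:seed}. Its resolvent with \eqref{c:append} contains $C(wr)$ and is covered by (b). Its resolvent with $\delta_b$ is
\[
C(wb) \vee X_r(x_{n+1}) \vee Y(x_n).
\]
If $wr$ is admissible, then $wr$ is reachable and $C(wb)$ is covered by (b). Otherwise, $w$ ends in a letter $a$ with $(a,r) \notin H$, and the resolvent contains
\[
\neg N_a(x_n) \vee \neg R(x_n,x_{n+1}) \vee \neg N_b(x_{n+1}) \vee X_r(x_{n+1}).
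\]
This clause is a resolvent of \eqref{c:block} and \eqref{c:move}, so it is passive and covered by (a). Thus, all conclusions of $\F$ are covered, and $\F$ is a completion.

\subsection*{Property 3}

For a step $w \Rightarrow w'$ and $m \geq 0$, we define the \emph{step clause}
\[
\Delta_m \;=\; C(\sharp^m w') \vee
\begin{cases}
X_a(x_{m+i}) & \text{if the step is a move } a \to b \text{ at position } i,\\
Y(x_{m+|w|}) & \text{if the step is an append.}
\end{cases}
\]
It is a resolvent of $C(\sharp^m w)$ with \eqref{c:move} or \eqref{c:append}, respectively. The \emph{key axioms} are \eqref{c:seed}, \eqref{c:move}, \eqref{c:append}, and the axiom \eqref{c:rec} for $\sharp$. No key axiom or step clause is a tautology, and so neither is any clause that subsumes one of them.

\begin{lemma}\label{lem:copy}
Let $F$ be a clause entailed by $\T_3$. If $F$ subsumes a key axiom, then it contains that axiom. If $F$ subsumes a step clause $\Delta_m$, then it contains $C(\sharp^m w')$.
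\end{lemma}

\begin{proof}
Let $D$ be the subsumed clause, and let $F\sigma \subseteq D$. Clause $F$ has no constants, and it is not empty since $\T_3$ is satisfiable. We name the variables of $D$ as $x_0,\ldots,x_k$ so that its role literals are $\neg R(x_{i-1},x_i)$ for $1 \leq i \leq k$. A variable $z$ of $F$ has \emph{level} $i$ if $z\sigma = x_i$.

We define an interpretation $I$ whose domain is the set of variables of $F$. A guard atom is false in $I$ if and only if it occurs in $F$. An atom is \emph{given} if it occurs negated in $F$, and the true non-guard atoms are obtained by closing the set of given atoms. Then, $I$ has the following properties.
\begin{enumerate}
\item[(i)] Each true $R$-atom is given and leads from one level to the next.
\item[(ii)] An atom $Y(z)$ can be false only if $D$ is \eqref{c:append} or the step clause of an append, and $z$ has level $k-1$.
\item[(iii)] An atom $X_a(z)$ can be false only if $D$ is the axiom \eqref{c:move} or the step clause for a move $a \to b$, and $z$ has the level of the changed letter. Hence, the only true $N$-atoms that are not given are of the form $N_a(z)$ for such $z$, and then $N_b(z)$ is given.
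\end{enumerate}
Axiom \eqref{c:twoappends} holds by (i) and (ii). If $X_a(z)$ is false, then by (iii) no $N$-atoms other than $N_a(z)$ and $N_b(z)$ are true at $z$. By the phases, neither $a$ nor $b$ is two moves away from $a$, so \eqref{c:twomoves} holds. If $D$ is a key axiom, then all true $N$-atoms lie on one level, so \eqref{c:block} holds by (i). If $D$ is a step clause, then by (i) and (iii) any two letters that hold at the ends of an $R$-atom occur consecutively in $\sharp^m w$ or in $\sharp^m w'$. Both $w$ and $w'$ are admissible, so \eqref{c:block} holds in this case too.

Thus, $I \models \T_3$, and so $F$ is true in $I$ when each variable denotes itself. All negative literals and all guard literals of $F$ are false, so some other positive literal of $F$ is true. Its variable $z$ has level $0$, and its atom is not given since $F$ is not a tautology. This atom was therefore added by closing.

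Assume that $D$ is a key axiom.
\begin{itemize}
\item For \eqref{c:seed}, no $R$-atom is true, so $G(z)$ was obtained from a given atom $E(z)$.
\item For \eqref{c:rec}, no $E$-atom is true, so $G(z)$ was obtained from atoms $R(z,z')$, $N_\sharp(z')$, and $G(z')$. These are given by (i) and (iii) and because $z'$ has no $R$-successor.
\item For \eqref{c:move}, by (iii), $N_a(z)$ was obtained from a given atom $N_b(z)$, and $X_a(z)$ occurs in $F$.
\item For \eqref{c:append}, $E(z)$ was obtained from atoms $R(z,z')$, $N_r(z')$, and $E(z')$, which are given for the same reasons as in the second case, and $Y(z)$ occurs in $F$.
\end{itemize}
In each case, $F$ contains $D$.

Assume that $D = \Delta_m$. No $G$-atom is given, so the truth of $G(z)$ yields an $R$-path $z = z_0, \ldots, z_p$ such that $E(z_p)$ is true and some $N$-atom is true at each of $z_1,\ldots,z_p$. If $E(z_p)$ is given, then $p = k$. Otherwise, it was obtained by \eqref{c:append}; then $p = k-1$ by (ii), and the path extends to a variable $z_k$ such that $N_r(z_k)$ is true and $E(z_k)$ is given. Each $z_i$ has level $i$, so these variables are distinct. By (iii), each $z_i$ with $i \geq 1$ has a given $N$-atom, which must correspond to the $i$-th letter of $\sharp^m w'$. Hence, $F$ contains $C(\sharp^m w')$.
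\end{proof}

Now let $\F$ be a completion of $\T_3$. A clause of $\F$ that subsumes a key axiom or a step clause uses only predicates of $\T_3$; it is thus entailed by $\T_3$, and Lemma~\ref{lem:copy} applies to it. In particular, for each key axiom, some condensed clause of $\F$ both subsumes and contains it. Hence, all key axioms belong to $\F$.

We prove Property~3 by induction on the number of steps leading to a reachable word. For $\varepsilon$, clause $C(\varepsilon)$ is the key axiom \eqref{c:seed}. For the induction step, assume that $C(\sharp^{m_0} w) \in \F$ and $w \Rightarrow w'$. Then, $\Delta_{m_0}$ is a conclusion of $\F$, so it is subsumed by a clause of $\F$. By Lemma~\ref{lem:copy}, each clause of $\F$ that subsumes $\Delta_m$ has more than $m$ variables. Since $\F$ is finite, there is a largest $m$ such that some clause of $\F$ subsumes $\Delta_m$. Among these clauses, let $F$ have the fewest literals. By Lemma~\ref{lem:copy}, $F$ contains $C(\sharp^m w')$.

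Clause $F$ has exactly one literal with $G$. Indeed, the subsuming substitution maps each such literal to $G(x_0)$. If there were two, then $F$ would be non-Horn, and unifying them would give a shorter factor that still subsumes $\Delta_m$. Since $\F$ is saturated, this factor would be $\theta$-subsumed by a clause of $\F$, contrary to the choice of $F$.

Assume that $F$ is non-Horn. Resolving its literal with $G$ against the axiom \eqref{c:rec} for $\sharp$ then gives a conclusion of $\F$. This conclusion subsumes $\Delta_{m+1}$: we map the new variable to $x_0$ and shift all other variables by one level. Since $\F$ is saturated, some clause of $\F$ subsumes $\Delta_{m+1}$, contrary to the choice of $m$.

Thus, $F$ is Horn, so it has no guard literal and subsumes $C(\sharp^m w')$. Since $F$ is condensed and also contains $C(\sharp^m w')$, we have $F = C(\sharp^m w')$, which completes the induction. \qed

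\end{document}
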